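# The Integer Biconjugacy Gap of Convex-Extensible Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer-valued function on $\mathbf Z^n$ that extends to a convex function may lack integer subgradients and may differ from its integer biconjugate. Both defects are shown to be bounded in terms of $n$ alone, provided that the effective domain is bounded or that the point considered is in the relative interior of its convex hull. Part I proves that the biconjugacy gap is $O(n^2\log n)$ and can be as large as a constant times $n^2$. The upper bound uses a recent eigenvalue estimate of Brazitikos; classical tools alone give $O(n^3\log n)$. Part II proves that some subgradient has denominator at most $2^{O(n^24^n)}$, where doubly exponential growth is necessary. Both results carry over to Lagrange duality for integer programs whose optimal value function satisfies the same assumptions.

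**Keywords:** discrete convex analysis, integer biconjugate, subgradient, geometry of numbers, Lagrange duality

**AMS Classifications:** 90C10; 52A41, 52B20, 11H06.

# Part I: Integer Slopes

## 1 Introduction

Duality in convex optimization rests on the recovery of a function from its conjugate. Discrete convex analysis, introduced by K. Murota [12], asks for this recovery with integers throughout. For $f:\mathbf Z^n\to\mathbf Z\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}_{\mathbf Z}f$, put

$$f^\bullet(p)=\sup\{\langle p,x\rangle-f(x)\mid x\in\mathbf Z^n\}\quad(p\in\mathbf Z^n),\qquad f^{\bullet\bullet}=(f^\bullet)^\bullet,$$

$$\partial_{\mathbf R}f(x)=\{p\in\mathbf R^n\mid f(y)-f(x)\ge\langle p,y-x\rangle\ \ (\forall y\in\mathbf Z^n)\}.$$

Let $\mathcal F_{\rm E}$ be the class of those $f$ that agree on $\mathbf Z^n$ with their convex closure $\overline f$. The objective of this paper is to measure how far the identity $f^{\bullet\bullet}=f$ can fail in this class.

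**Example 1.1** [$f^{\bullet\bullet}\ne f$; from [12]] Let $f(x)=(x_1+x_2+x_3)/2$ at the seven points $0,\pm(1,1,0),\pm(0,1,1),\pm(1,0,1)$, and $f=+\infty$ elsewhere. Then $f\in\mathcal F_{\rm E}$. The only subgradient at the origin has denominator $2$, and $f(0)-f^{\bullet\bullet}(0)=1$. □

Because of such examples, [12] passes from $\mathcal F_{\rm E}$ to the M- and L-convex functions and their relatives, for which $f^{\bullet\bullet}=f$. Murota–Tamura [13] extended the identity to integrally convex functions; see [14] for a survey and Iwamasa [7] for classes attached to root systems. These results identify subclasses in which nothing is lost. As far as we know, the size of the loss in $\mathcal F_{\rm E}$ itself has not been studied. Can the numbers $1$ and $2$ in Example 1.1 be made arbitrarily large in a fixed dimension? Any bound has to use convexity exactly, as the next example shows.

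**Example 1.2** [approximate convexity is not enough] The function $f(x)=\lceil x/2\rceil$ on $[-2k,2k]\cap\mathbf Z$ is within $1/2$ of a linear function. Yet $f^\bullet(p)\ge k|2p-1|$, so that $f(0)-f^{\bullet\bullet}(0)\ge k$. □

We consider pairs of $f\in\mathcal F_{\rm E}$ and $x\in\mathrm{dom}_{\mathbf Z}f$ that satisfy

**(DOM)** $\mathrm{dom}_{\mathbf Z}f$ is bounded, or $x$ is in the relative interior of its convex hull.

Let $\gamma(n)$ be the supremum of $f(x)-f^{\bullet\bullet}(x)$ over such pairs in dimension $n$. Thus $\gamma(n)$ is the least number for which there is always $p\in\mathbf Z^n$ with

$$f(y)\ge f(x)+\langle p,y-x\rangle-\gamma(n)\qquad(y\in\mathbf Z^n).\tag{1.1}$$

Let $\kappa(n)$ be the supremum, over the same pairs, of the least positive integer $k$ such that $\partial_{\mathbf R}f(x)$ meets $\frac1k\mathbf Z^n$. In the following statements $c$ is an absolute constant.

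**Theorem 1.1** *For $n\ge2$,*
$$\Big(\frac{n}{6\pi e}\Big)^2-4\ \le\ \gamma(n)\ \le\ c\,n^2\log n.$$

**Theorem 1.2** *We have $\kappa(n)\le 2^{cn^24^n}$ for all $n$, and $\kappa(n)\ge2^{2^{n-4}}$ for $n\ge4$.*

Neither upper bound depends on the size of the domain or on the values of $f$.

Two special cases have a history. For support functions of rational polyhedra, the theorem of Edmonds–Giles [5] says that integer values force integer slopes. Theorem 1.1 is an inhomogeneous counterpart of it. For a linear function on a lattice polytope, Theorem 1.2 concerns the sublattice generated by the lattice points of the polytope, studied in dimension three by Blanco–Santos [2]. Our proof of Theorem 1.2 builds on the work of Hensley [6], Lagarias–Ziegler [11] and Pikhurko [15] on interior lattice points.

Section 2 gives the lower bounds and Section 3 collects the tools. Sections 4 and 5 prove the two upper bounds. Section 6 applies them to Lagrange duality.

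## 2 Examples of Convex-Extensible Functions

**Example 2.1 (Rounded quadratic function)** Following Rogers [16], take a lattice $\Lambda\subseteq\mathbf R^n$ that is maximal under inclusion among those with minimum distance at least $\sqrt2$. Let $\mu$ and $\mu^*$ be the Euclidean covering radii of $\Lambda$ and of its dual $\Lambda^*$.

Some $v\in\frac13\Lambda$ lies within $\mu/3$ of a point at distance $\mu$ from $\Lambda$. The distance from $v$ to $\Lambda$ is then at least $2\mu/3$. Since $\Lambda\cup(\Lambda\pm v)$ is a lattice, maximality gives $\mu^2\le9/2$. The volume of a covering ball is at least the covolume, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence $\mu\mu^*\ge n/(2\pi e)$.

Choose $b$ at distance $\mu^*$ from $\Lambda^*$ and define
$$f(y)=\big\lceil\tfrac12|y|^2+\langle b,y\rangle\big\rceil\qquad(y\in\Lambda).$$
Dual bases identify $\Lambda$ and $\Lambda^*$ with $\mathbf Z^n$. For nonzero $z\in\Lambda$,
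$$f(y+z)-f(y)\ge\langle y+b,z\rangle+\tfrac12|z|^2-1\ge\langle y+b,z\rangle,$$
so $f\in\mathcal F_{\rm E}$. For $p\in\Lambda^*$, completing the square gives
$$f^\bullet(p)\ge\tfrac12|p-b|^2-\tfrac12\mu^2-1\ge\Big(\frac n{6\pi e}\Big)^2-4.$$
As $f(0)=0$, this proves the lower bound in Theorem 1.1. □

**Example 2.2 (Linear function on a simplex)** We use the Sylvester numbers $s_1=2$, $s_{i+1}=s_1\cdots s_i+1$, as in Zaks–Perles–Wills [18]. Our simplex arises from a terminal simplex considered by Kasprzyk [9] by splitting two of its vertices.

Let $r=n-3\ge1$ and $t=s_1\cdots s_r\ge2^{2^{n-4}}$. Then $\sum_{i\le r}1/s_i=1-1/t$. Put $v=-\sum_i(t/s_i)e_i\in\mathbf Z^r$, where the $e_i$ are the unit vectors, and let $S$ be the convex hull of
$$(e_i,0,0,0)\ \ (1\le i\le r),\quad(0,1,0,0),\quad(0,1,1,0),\quad(v,-1,0,t),\quad(v,-1,-1,-t).$$
These vectors span $\mathbf R^n$ and sum to zero with the weights $2t/s_i,1,1,1,1$. Hence the origin is interior to $S$.

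We claim that the vertices and the origin are the only integer points of $S$. Let $x\in S\cap\mathbf Z^n$. If $x_{r+1}=\pm1$, then $x$ is on one of two edges, and it is an endpoint because $x_{r+2}\in\mathbf Z$. Otherwise the last two pairs of vertices carry the same total barycentric weight $\beta$. Then $\sum_{i\le r}x_i=1-m$, where $m=\beta(t+1)$ is an integer. If $m=0$, then $x$ is a vertex. If $m\ge1$, then $-s_ix_i\le\beta t<m$, so $-x_i\le(m-1)/s_i$ for $i\le r$. Summation gives $m-1\le(m-1)(1-1/t)$. Hence $m=1$ and $x_1=\dots=x_r=0$. Finally $|x_{r+2}|\le\beta<1$ and $|x_n|\le t\beta<1$, so $x=0$.

Therefore $f(x)=x_n/t$ on $S\cap\mathbf Z^n$ defines a member of $\mathcal F_{\rm E}$. Its only subgradient at the origin has denominator $t$. This proves the lower bound in Theorem 1.2. □

## 3 Preliminaries on Lattices and Convex Bodies

**Lemma 3.1** *The quantities $\gamma(n)$ and $\kappa(n)$ are nondecreasing in $n$. They do not change if only bounded effective domains are admitted.*

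(Proof) Monotonicity follows by extending $f$ by $+\infty$. Now let $x=0$ be in the relative interior of the convex hull of $\mathrm{dom}_{\mathbf Z}f$. Apply the bounded case to the restrictions of $f$ to larger and larger boxes. This gives integer vectors satisfying (1.1) on the boxes, or subgradients of bounded denominator. Their restrictions to the span of $\mathrm{dom}_{\mathbf Z}f$ are bounded, so one restriction occurs infinitely often. A corresponding vector serves for $f$. □

The width of a set in direction $z$ is the length of its image under $\langle\cdot,z\rangle$. We use the flatness theorem in the following form. The polyhedral case follows from the usual one by projecting along the span of the recession cone.

**Theorem 3.2** ([8]) *There is an absolute constant $c_0\ge1$ with the following property. A convex body, or a nonempty rational polyhedron, in $\mathbf R^d$ that contains no integer point has width at most $c_0d^2$ in some nonzero integer direction.* □

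**Theorem 3.3** ([15, Theorem 4]) *Put $a=8n\cdot15^{2^{2n+1}}$. If a lattice polytope $S$ of dimension at most $n$ has a lattice point in its relative interior, then it has such a point $x$ with $x-S\subseteq a(S-x)$.* □

For a convex body $K$, let $\lambda_1(K)$ be the infimum of $\int|\nabla\psi|^2$ over smooth $\psi$ supported in the interior of $K$ with $\int\psi^2=1$. The next theorem is the isotropic case of a result of Brazitikos.

**Theorem 3.4** ([3, Theorem 5.7]) *There is an absolute constant $c$ with the following property. If a convex body $K\subseteq\mathbf R^d$ supports a log-concave probability density with mean zero and identity covariance, then $\lambda_1(K\cap E)\le c\dim E$ for every nonzero linear subspace $E$, the eigenvalue being computed within $E$.* □

From this we derive a rounding lemma. The Fourier method is that of the transference theorems of Banaszczyk [1], with a test function of small Dirichlet energy in the spirit of Yudin [17].

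**Lemma 3.5** *There is an absolute constant $c_1$ with the following property. Let a convex body $K\subseteq\mathbf R^d$ support a log-concave probability density with mean $b$ and covariance $\Sigma$. Suppose that $\langle b,z\rangle$ is within $1/6$ of an integer for every $z\in\mathbf Z^d$ with $z^{\mathsf T}\Sigma z\le c_1d$. Then $\frac12(b+K)$ contains an integer point.*

(Proof) Put $S=\frac14\big((K-b)\cap(b-K)\big)$. In isotropic coordinates, apply Theorem 3.4 to $K\times K$ and the subspace $\{(u,-u)\}$. We obtain a smooth $\psi$ supported in $S$ with $\int\psi^2=1$ and $\int\nabla\psi^{\mathsf T}\Sigma\nabla\psi\le c'd$, where $c'$ is absolute.

The function $\Psi(p)=\big(\sum_{m\in\mathbf Z^d}\psi(p+m)^2\big)^{1/2}$ is periodic and Lipschitz. By the Cauchy–Schwarz inequality, its energy on the torus is at most that of $\psi$. Let $a_z$ be the squared modulus of its Fourier coefficient at $z$. Then
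$$\sum_za_z=1,\qquad\sum_za_z\,z^{\mathsf T}\Sigma z\le\frac{c'd}{4\pi^2}.$$
With $c_1=c'/\pi^2$, the $z$ with $z^{\mathsf T}\Sigma z>c_1d$ have total weight at most $1/4$. Hence
$$\int_{[0,1]^d}\Psi(p)\Psi(p+b)\,dp=\sum_za_z\cos2\pi\langle b,z\rangle\ge\tfrac34\cdot\tfrac12-\tfrac14>0.$$
Therefore some integer point lies in $b+S-S\subseteq\frac12(b+K)$. □

By Borell's lemma (see [4, Chapter 2]) there is an absolute constant $c_2$ such that every real log-concave random variable $\xi$ with mean zero and variance $\sigma^2$ satisfies
$$\mathbf E\,\xi^4\le c_2\sigma^4,\qquad\log\mathbf E\,e^{\theta\xi}\le c_2\theta^2\sigma^2\quad(|\theta|\sigma\le1/c_2).\tag{3.1}$$

**Lemma 3.6** *Let $n$ be sufficiently large, $1\le d\le n$ and $T>0$. Let $w$ be a closed convex function on $\mathbf R^d$ with minimum $0$ and $0<\int e^{-w/T}<\infty$. Let $\rho$ be the probability measure with density proportional to $e^{-w/T}$, and let $\rho'$ be $\rho$ conditioned on $K=\{w\le4nT\}$. Denote their means by $b,b'$, and the corresponding variances of $\langle\cdot,z\rangle$ by $\sigma^2,\sigma'^2$.*

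*(1) $K$ is a convex body and $\rho(K)\ge1-e^{-n}$.*

*(2) $|\langle b'-b,z\rangle|\le2e^{-n/2}\sigma$ and $\sigma^2\le2\sigma'^2$.*

*(3) If $w(u)\le T$, then $|\langle u-b,z\rangle|\le e^2(n+1)\sigma$.*

(Proof) (1) Place a minimizer at the origin. From $w(2p)\ge2w(p)$ we get $\mathbf E_\rho\,e^{w/(2T)}\le2^d$, and Markov's inequality gives the estimate. Thus $K$ has positive finite volume, and so it is a convex body.

(2) Put $\xi=\langle\cdot-b,z\rangle$. By the Cauchy–Schwarz inequality and (3.1), the integrals of $|\xi|$ and $\xi^2$ outside $K$ are at most $e^{-n/2}\sigma$ and $\sqrt{c_2}\,e^{-n/2}\sigma^2$. Both claims follow.

(3) Let $\tau=1/(n+1)$. The image of $\rho$ under $p\mapsto(1-\tau)p+\tau u$ is at most $(1-\tau)^{-d}e^{\tau}\rho\le e^2\rho$. Integrating $\xi$ against it gives $\tau|\langle u-b,z\rangle|\le e^2\sigma$. □

## 4 Approximate Integer Subgradients

### 4.1 Overview

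We smooth a convex majorant of $\overline f$ and look at a lattice point where the smoothed function is nearly closest to $f$. At such a point $f$ inherits small second differences in certain directions. Being integers, they vanish, and this supplies the hypothesis of Lemma 3.5. The smoothing is a logarithmic Laplace transform, as used by Klartag [10] for other purposes. The minimization over sublattices follows an idea of Kannan–Lovász [8].

Fix an integer $A\ge\max(c_0,100c_1c_2)$. By Lemma 3.1 we may assume that $n$ exceeds any given absolute constant. Put
$$\varepsilon=\frac1{8n},\quad\eta=n^{-3},\quad N=n^4,\quad R=n^8,\quad\Theta=\lceil150An^2\log n\rceil,\quad T_k=\frac{An}{(1-\varepsilon)^k}.$$
Note that $1\le(1-\varepsilon)^{-k}\le8/7$ for $0\le k\le n$.

Let $\Lambda$ be a lattice of rank $k\le n$, and write $T=T_k$. Consider functions $F,H$ on its real span such that

**(MAJ)** $F$ and $H$ are proper convex functions with rational polyhedral epigraphs, and $F\le H$;

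**(INT)** $F(y)\in\mathbf Z$ for every $y\in\Lambda\cap\mathrm{dom}\,H$ with $H(y)-F(y)\le\Theta$.

Let $H^*$ be the ordinary real conjugate of $H$. A sublattice $\Gamma$ is saturated if it is the intersection of $\Lambda$ with a subspace. For such $\Gamma$ define
$$\phi_\Gamma(y)=T\log\ \sup_s\sum_{q\in s+\Gamma^*/R}\ \sup_{p|_\Gamma=q}\exp\frac{\langle p,y\rangle-H^*(p)}T,\tag{4.1}$$
where $s$ and $p$ range over the real linear functionals on $\Gamma$ and $\Lambda$, respectively. Then $\phi_\Gamma\ge H$, with equality for $\Gamma=\{0\}$. For $y\in\Lambda\cap\mathrm{dom}\,H$ define the potential
$$J(y,\Gamma)=\phi_\Gamma(y)-F(y)+2T(k-\operatorname{rank}\Gamma)\log R\ \ge\ H(y)-F(y)\ \ge\ 0.$$
Our last condition is

**(POT)** $J(y,\Gamma)\le(\frac14-k\varepsilon)\Theta$ for some $y$ and $\Gamma$.

**Theorem 4.1** *Assume* (MAJ), (INT) *and* (POT), *and put $B_k=(1-\varepsilon)^{-k}\Theta$. There exist a real point $x\in\mathrm{dom}\,H$ and $m\in\Lambda^*$ such that*
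$$H(x)-F(x)\le B_k,\qquad H(x)+H^*(m)-\langle m,x\rangle\le B_k.\tag{4.2}$$

The proof is by induction on $k$. Fix $(y,\Gamma)$ as in (POT), with $J(y,\Gamma)$ within $0.01$ of the infimum of $J$. Then $H(y)-F(y)\le\Theta/4$ and $F(y)\in\mathbf Z$. The function
$$w(p)=H(y)+H^*(p)-\langle p,y\rangle$$
is rational polyhedral with minimum $0$. Call a nonzero $z\in\Lambda$ *thin* if $\{w\le T\}$ has width at most $T/N$ in direction $z$. Section 4.2 reduces the rank when a thin direction exists. Section 4.3 treats the other case, which includes $k=0$.

### 4.2 Elimination of a thin direction

Let $z$ be thin and, without loss of generality, primitive. Choose $p_0$ with $w(p_0)=0$ and put $\alpha=\langle p_0,z\rangle$. If $w(p)$ is finite, the point $p_0+\frac T{T+w(p)}(p-p_0)$ belongs to $\{w\le T\}$. Hence $|\langle p,z\rangle-\alpha|\le(T+w(p))/N$, and for $|s|\le N$,
$$H(y+sz)=H(y)+\sup_p\big(s\langle p,z\rangle-w(p)\big)\le H(y)+s\alpha+T.$$
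Using also $F(y+sz)\ge2F(y)-F(y-sz)$, we obtain
$$F(y)+s\alpha-\Theta/2\le F(y+sz)\le H(y+sz)\le F(y)+s\alpha+\Theta/2\qquad(|s|\le N).$$

By (INT), the differences $F(y+z)-F(y)$ and $F(y)-F(y-z)$ are integers. By convexity both are within $\Theta/(2N)<1/2$ of $\alpha$, so they are equal. Subtracting a member of $\Lambda^*$ from both $F$ and $H$ affects neither the hypotheses nor the conclusion. We may therefore assume that both differences are zero. Then $|\alpha|\le\Theta/(2N)$, and
$$F(y)=\min_{s\in\mathbf R}F(y+sz),\qquad H(y+sz)\le F(y)+\Theta\quad(|s|\le N).\tag{4.3}$$

Let a hat denote passage to the quotient by $z$. Put $\hat F(\hat x)=\min_sF(x+sz)$ and define $\hat H$ likewise. These functions are polyhedral and finite at $\hat y$, hence proper. Define $H_1$ by
$$H_1(\hat x_1)=\varepsilon(F(y)+\Theta)+(1-\varepsilon)\hat H(\hat x),\qquad\text{where }\hat x_1=\varepsilon\hat y+(1-\varepsilon)\hat x.$$
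Convexity of $\hat F$ and a direct calculation give, for $\hat x\in\mathrm{dom}\,\hat H$ and $\langle p,z\rangle=0$,
$$H_1(\hat x_1)-\hat F(\hat x_1)\ge(1-\varepsilon)\big(\hat H(\hat x)-\hat F(\hat x)\big),\tag{4.4}$$
$$H_1^*(p)=\varepsilon\big(\langle p,y\rangle-F(y)-\Theta\big)+(1-\varepsilon)H^*(p).\tag{4.5}$$
We verify the three hypotheses for $(\hat F,H_1)$ on $\hat\Lambda=\Lambda/\mathbf Zz$. Condition (MAJ) follows from (4.4).

[Proof of (INT)] Let $\hat x_1\in\hat\Lambda\cap\mathrm{dom}\,H_1$ satisfy $H_1(\hat x_1)-\hat F(\hat x_1)\le\Theta$. Choose $x$ over $\hat x$ with $H(x)=\hat H(\hat x)$. The points $\varepsilon(y+sz)+(1-\varepsilon)x$ with $|s|\le N$ form a segment over $\hat x_1$. On it, by (4.3),
$$\hat F(\hat x_1)\le F\le H\le H_1(\hat x_1)\le\hat F(\hat x_1)+\Theta.$$
The segment contains at least $2\varepsilon N-1>2(\Theta+1)$ lattice points, and $F$ is an integer at each of them. Some value is therefore taken three times. A value that a convex function on a line takes three times is its minimum. Hence $\hat F(\hat x_1)\in\mathbf Z$.

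[Proof of (POT)] Let $\hat\Gamma$ be the saturation of the image of $\Gamma$ in $\hat\Lambda$. Its corank is at most that of $\Gamma$, and pullback embeds $\hat\Gamma^*$ into $\Gamma^*$. Since $T_{k-1}=(1-\varepsilon)T$, equation (4.5) gives
$$\frac{\langle p,\hat y\rangle-H_1^*(p)}{T_{k-1}}=\frac{\varepsilon(F(y)+\Theta)}{T_{k-1}}+\frac{\langle p,y\rangle-H^*(p)}T.$$
Apart from the resulting constant factor, each sum (4.1) for $(H_1,\hat\Gamma,\hat y)$ is thus dominated term by term by a sum for $(H,\Gamma,y)$. Since $\hat F(\hat y)=F(y)$, the new potential at $(\hat y,\hat\Gamma)$ is at most
$$\varepsilon\Theta+(1-\varepsilon)J(y,\Gamma)\le\big(\tfrac14-(k-1)\varepsilon\big)\Theta.$$

The induction hypothesis now gives $\hat x_1$ and $m\in\hat\Lambda^*\subseteq\Lambda^*$. Choose $x$ over the corresponding $\hat x$ with $H(x)=\hat H(\hat x)$. By (4.4) and (4.5), the pair $(x,m)$ satisfies (4.2) with the bound $B_{k-1}/(1-\varepsilon)=B_k$.

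### 4.3 Rounding in the absence of thin directions

Assume that no direction is thin. For a saturated sublattice $\Delta$ put
$$w_\Delta(q)=\min\{w(p)\mid p|_\Delta=q\},\qquad K_\Delta=\{w_\Delta\le4nT\},\qquad I_\Delta=\int e^{-w_\Delta/T}.$$
Here $\Delta^*$ has covolume one, and $I_{\{0\}}=1$. The rational polyhedron $\{w_\Delta\le T\}$ has positive width in all nonzero lattice directions, so it is full-dimensional and $I_\Delta>0$. For $z\in\Delta$,
$$\phi_\Delta(y+z)=H(y)+T\log\sup_s\sum_{q\in s+\Delta^*/R}\exp\frac{\langle q,z\rangle-w_\Delta(q)}T.\tag{4.6}$$

**Lemma 4.2** *Let $\Delta$ have rank $d$.*

*(1) $\phi_\Delta(y)\ge H(y)+T\log(R^dI_\Delta)$.*

*(2) Suppose that $d\ge1$ and $I_\Delta<\infty$, and use the notation of Lemma 3.6 for $w_\Delta$. If $z\in\Delta$ has $\sigma^2\le2c_1n$, then*
$$\phi_\Delta(y+z)\le H(y)+T\log(R^dI_\Delta)+\langle b,z\rangle+0.05.$$

(Proof) (1) Average the sum in (4.6), with $z=0$, over $s$.

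(2) The body $W=\{w_\Delta\le T\}$ has all lattice widths greater than $T/N$, and $\eta RT/N\ge c_0n^2$. By Theorem 3.2, the translates of $\eta W$ by $(1-\eta)\Delta^*/R$ cover the space. Choose a measurable $W_0\subseteq W$ such that $\eta W_0$ is a fundamental domain of this lattice. Then
$$q'=(1-\eta)q+\eta u\qquad(q\in s+\Delta^*/R,\ u\in W_0)$$
runs through the space exactly once. Convexity and Lemma 3.6(3) give
$$w_\Delta(q')\le w_\Delta(q)+\eta T,\qquad\langle q-b,z\rangle\le\frac{\langle q'-b,z\rangle+\eta e^2(n+1)\sigma}{1-\eta}.$$
Insert these in (4.6), average over $u$, and sum over $q$. With $\theta=1/((1-\eta)T)$, the asserted inequality follows with the error term
$$T\eta+Td\log\frac1{1-\eta}+\frac{\eta e^2(n+1)\sigma}{1-\eta}+T\log\mathbf E_\rho\,e^{\theta\langle\cdot-b,z\rangle}.$$
The first three terms are $O(1/n)$. By (3.1) the last is at most $4c_1c_2/A\le0.04$. □

Let $d=\operatorname{rank}\Gamma$. Lemma 4.2(1) shows that $I_\Gamma<\infty$. From now on $b,b',\sigma,\sigma'$ refer to $w_\Gamma$, with $b'=0$ if $d=0$.

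**Lemma 4.3** *There exists $m_0\in\Gamma^*\cap\frac12(b'+K_\Gamma)$.*

(Proof) We may assume $d\ge1$. Let $z\in\Gamma$ satisfy $\sigma'^2\le c_1d$, so that $\sigma^2\le2c_1n$. Lemma 4.2 gives
$$\phi_\Gamma(y\pm z)\le\phi_\Gamma(y)\pm\langle b,z\rangle+0.05.\tag{4.7}$$
In particular $y\pm z\in\mathrm{dom}\,H$. Since $J(y\pm z,\Gamma)\ge J(y,\Gamma)-0.01$, we have $F(y\pm z)-F(y)\le\pm\langle b,z\rangle+0.06$. Convexity of $F$ turns this into
$$|F(y+z)-F(y)-\langle b,z\rangle|\le0.06.\tag{4.8}$$
By (4.7) and (4.8), $H(y+z)-F(y+z)\le J(y,\Gamma)+0.11\le\Theta$. Hence $F(y+z)\in\mathbf Z$ by (INT). Now (4.8) and Lemma 3.6(2) show that $\langle b',z\rangle$ is within $1/6$ of an integer. Apply Lemma 3.5 to $\rho'$ and $K_\Gamma$. □

**Lemma 4.4** *There exists $m\in\Lambda^*$ with $m|_\Gamma=m_0$ and $w(m)\le4nT$.*

(Proof) Suppose not. Then $\Gamma\ne\Lambda$, and the nonempty rational polyhedron $\{p\mid p|_\Gamma=m_0,\ w(p)\le4nT\}$ has no lattice point. By Theorem 3.2 it has width at most $c_0n^2$ in some direction $z\in\Lambda$ that is primitive modulo $\Gamma$. Put $\Delta=\Gamma+\mathbf Zz$.

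The set $K_\Delta$ projects onto the bounded set $K_\Gamma$ and has a bounded fiber over $m_0$. It is therefore bounded, and $I_\Delta<\infty$. The length $\ell(q)$ of its fiber over $q$ is concave on $K_\Gamma$. Lemma 4.3 thus gives $\ell(b')\le2\ell(m_0)\le2c_0n^2$. By Lemma 3.6(1) and Jensen's inequality,
$$I_\Delta\le2\int_{K_\Delta}e^{-w_\Delta/T}\le2\int_{K_\Gamma}\ell\,e^{-w_\Gamma/T}\le2\ell(b')I_\Gamma\le4c_0n^2I_\Gamma.$$

On the other hand, $J(y,\Delta)\ge J(y,\Gamma)-0.01$ means that $\phi_\Delta(y)\ge\phi_\Gamma(y)+2T\log R-0.01$. Apply Lemma 4.2(1) to $\Gamma$, and Lemma 4.2(2) to $\Delta$ and the zero vector. We get $I_\Delta\ge RI_\Gamma/2$, a contradiction since $R>8c_0n^2$. □

Since $4nT\le\Theta$, the pair $(y,m)$ satisfies (4.2). This completes the proof of Theorem 4.1.

### 4.4 Proof of Theorem 1.1

By Lemma 3.1 and Example 2.1, it remains to bound $f(0)-f^{\bullet\bullet}(0)$ when $\mathrm{dom}_{\mathbf Z}f$ is bounded and $f(0)=0$. Put $F=\overline f$, $B=B_n$ and
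$$H(x)=\min\{\lambda(F(v)+2B)\mid x=\lambda v,\ 0\le\lambda\le1,\ v\in\mathrm{dom}\,F\}.$$
This is the largest convex function with $H\le F+2B$ and $H(0)\le0$, and its conjugate is $H^*=\max(0,F^*-2B)$. Conditions (MAJ) and (INT) hold on $\mathbf Z^n$. So does (POT), because $J(0,\{0\})=2T_nn\log R\le\Theta/8$.

Take $x$ and $m$ from Theorem 4.1, and let $(\lambda,v)$ attain the minimum defining $H(x)$. From $F(x)\le\lambda F(v)$ we get $2B\lambda\le H(x)-F(x)\le B$, so $\lambda\le1/2$. Furthermore,
$$B\ge H(x)+H^*(m)-\langle m,x\rangle=(1-\lambda)H^*(m)+\lambda\big(F(v)+2B+H^*(m)-\langle m,v\rangle\big)\ge\tfrac12H^*(m).$$
Hence $f^\bullet(m)=F^*(m)\le4B$, and $f(0)-f^{\bullet\bullet}(0)\le4B=O(n^2\log n)$. □

**Remark 4.1** Theorem 3.4 comes from a recent preprint and rests on the recent solution of the Kannan–Lovász–Simonovits conjecture. A polynomial bound does not need it. By (3.1) and Hölder's inequality, the support of an isotropic log-concave density contains a centered ball of absolute radius. This ball has $\lambda_1=O(d^2)$, so Lemma 3.5 holds with $c_1d^2$ in place of $c_1d$. Replace $2c_1n$ by $2c_1n^2$, and take
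$$T_k=(1-\varepsilon)^{-k}An^2,\quad\Theta=\lceil170An^3\log n\rceil,\quad\eta=n^{-4},\quad N=n^5,\quad R=n^9.$$
The same proof then gives $\gamma(n)=O(n^3\log n)$. □

# Part II: Rational Slopes and Duality

## 5 Denominators of Subgradients

We prove the upper bound in Theorem 1.2. By Lemma 3.1 we may assume that $\mathrm{dom}_{\mathbf Z}f$ is bounded.

Take $p_0$ in the relative interior of $\partial_{\mathbf R}f(x)$. The minimizers of $\overline f-\langle p_0,\cdot\rangle$ form a lattice polytope $C$ with $x$ in its relative interior. The subdifferential is constant on this relative interior. By Theorem 3.3 we may therefore assume that
$$x=0,\qquad f(0)=0,\qquad-C\subseteq aC.$$
Let $V$ be the span of $C$, and put
$$E=\mathrm{dom}_{\mathbf Z}f\setminus V,\qquad\mathcal A=p_0+V^\perp,\qquad G_p=\overline f-\langle p,\cdot\rangle,\qquad Q=(2na)^n.$$
For $p\in\mathcal A$ the function $G_p$ vanishes on $C$. We have $G_{p_0}>0$ on $E$, and
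$$\partial_{\mathbf R}f(0)=\{p\in\mathcal A\mid G_p(y)\ge0\ \ (y\in E)\}.\tag{5.1}$$

**Lemma 5.1** *(1) For each $v\in V$ there exist an integer $1\le j\le Q$ and an integer combination $u$ of vertices of $C$ such that $u-jv\in\frac12C$.*

*(2) There is an integer $1\le k_0\le Q$ such that $k_0\langle p_0,\cdot\rangle$ is integer-valued on $V\cap\mathbf Z^n$.*

(Proof) (1) Choose vertices $v_i$ of $C$ that form a basis of $V$. Dirichlet's approximation theorem gives $j$ and $u$ such that the coordinates of $u-jv$ in this basis are at most $1/(2na)$ in absolute value. The claim follows from $\pm v_i/a\in C$.

(2) If $v\in V\cap\mathbf Z^n$, then $u-jv$ is a lattice point of $C$. At every lattice point of $C$, the functional $\langle p_0,\cdot\rangle$ agrees with $f$ and so is an integer. Hence $j\langle p_0,v\rangle\in\mathbf Z$. The image of $V\cap\mathbf Z^n$ in $\mathbf R/\mathbf Z$ is thus a cyclic group of order at most $Q$. □

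It follows that $k\mathcal A$ contains an integer point whenever $k_0$ divides $k$. If $E=\emptyset$ we are done, so assume $E\neq\emptyset$.

**Lemma 5.2** *Let $p\in\mathcal A$ satisfy $G_p\ge h>0$ on $E$. Let $z\in\mathbf Z^n\setminus V$, and suppose that $\sum_i\alpha_iy_i\in z+V$ with $\alpha_i\ge0$ and $y_i\in E$. Then $\sum_i\alpha_iG_p(y_i)>h/(2Q)$.*

(Proof) Suppose not. Then $\sum_i\alpha_i\le1/(2Q)$. Write $\sum_i\alpha_iy_i=z+v$, and take $j,u$ from Lemma 5.1(1). The integer point
$$y'=jz+u=j\sum_i\alpha_iy_i+(u-jv)$$
is a convex combination of the $y_i$ and points of $C$, and it is not in $V$. Hence $y'\in E$ and $G_p(y')\le h/2$, a contradiction. □

**Lemma 5.3** *Some $p\in\mathcal A$ satisfies $G_p\ge h_0$ on $E$, where $h_0=Q^{-1}(4naQ)^{-n}$.*

(Proof) Maximize $h=\min_EG_p$ over $p\in\mathcal A$. We may assume that this linear program is bounded. Its value $h$ is positive. At an optimal $p$, the origin of $\mathbf R^n/V$ lies in the convex hull of the images of the points of $E$ with $G_p=h$. Choose such points $y_0,\dots,y_r$ whose images are the vertices of a simplex $\hat S$ with the origin in its relative interior.

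The polytope $S=\mathrm{conv}(C\cup\{y_0,\dots,y_r\})$ also has the origin in its relative interior. On this relative interior $G_p<h$, so all its lattice points belong to $V$. Applying Theorem 3.3 to $S$ and projecting, we obtain $-\hat S\subseteq a\hat S$.

By Lemma 5.2, $\hat S/(2Q)$ contains no nonzero point of the quotient lattice. Apply Minkowski's theorem, within the span of $\hat S$, to $(\hat S\cap-\hat S)/(2Q)\supseteq\hat S/(2aQ)$. It gives $\mathrm{vol}\,\hat S\le(4aQ)^r$. Cramer's rule then provides positive integers $q_i$ with
$$\sum_iq_iy_i\in V,\qquad\sum_iq_i=r!\,\mathrm{vol}\,\hat S\le(4naQ)^n.$$
Finally,
$$h\sum_iq_i=\sum_iq_if(y_i)-\Big\langle p_0,\sum_iq_iy_i\Big\rangle$$
is a positive integer multiple of $1/k_0$. Hence $h\ge h_0$. □

(Proof of Theorem 1.2) Take $p$ from Lemma 5.3 and let $z\in\mathbf Z^n\setminus V$. By (5.1), linear programming duality and Lemma 5.2,
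$$\sup_{p'\in\partial_{\mathbf R}f(0)}\langle p'-p,z\rangle=\inf\Big\{\sum_{y\in E}\alpha_yG_p(y)\ \Big|\ \alpha\ge0,\ \sum_{y\in E}\alpha_yy\in z+V\Big\}\ge\frac{h_0}{2Q}.$$
Let $k$ be the least multiple of $k_0$ that exceeds $2c_0n^2Q/h_0$. Within $k\mathcal A$, the rational polyhedron $k\,\partial_{\mathbf R}f(0)$ has all lattice widths greater than $c_0n^2$. It contains an integer point by Theorem 3.2. Moreover $\log k=O(n^2\log a)=O(n^24^n)$. The lower bound is Example 2.2. □

A single rescaling of the values therefore restores exact biconjugacy.

**Corollary 5.4** *Put $k=\kappa(n)!$. Then $(kf)^{\bullet\bullet}=kf$ for every $f\in\mathcal F_{\rm E}$ on $\mathbf Z^n$ with bounded effective domain.*

(Proof) At each point of its effective domain, $kf$ has an integer subgradient, which gives the identity there. Any other integer point is strictly separated from the domain by an integer vector. The multiples of this vector show that the biconjugate is $+\infty$ at that point. □

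## 6 Lagrange Duality for Optimization

We adopt the framework of [12, Section 6.2]. An integer program P is embedded in a family given by $\Phi:\mathbf Z^V\times\mathbf Z^d\to\mathbf Z\cup\{+\infty\}$, where $V$ is a finite set and P is the minimization of $\Phi(\cdot,0)$. The optimal value function and the dual objective function are
$$\varphi(u)=\inf_x\Phi(x,u),\qquad g(y)=\inf_u\big(\varphi(u)+\langle u,y\rangle\big).$$
The dual problem D is to maximize $g$ over $\mathbf Z^d$. Strong duality is proved in [12] for M-convex programs. Convex extensibility of $\varphi$ gives the following, whatever the number of variables in P.

**Theorem 6.1** *Let $d\ge2$. Assume that $\varphi\in\mathcal F_{\rm E}$, that $\varphi(0)$ is finite, and that $(\varphi,0)$ satisfies* (DOM).

*(1) $0\le\min(\mathrm P)-\max(\mathrm D)\le cd^2\log d$. A gap of order $d^2$ can occur.*

*(2) $g(y)=\min(\mathrm P)$ for some $y\in\frac1k\mathbf Z^d$ with $k\le\kappa(d)$.*

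(Proof) By [12, Theorem 6.4], the primal and dual values are $\varphi(0)$ and $\varphi^{\bullet\bullet}(0)$. The bound in (1) is then Theorem 1.1. For the example, take $f$ from Example 2.1, and let $\Phi(x,u)=f(x)$ if $x=u$ and $+\infty$ otherwise. Then $\varphi=f$. For (2), take $-y\in\partial_{\mathbf R}\varphi(0)$ from Theorem 1.2. □

## 7 Concluding Remarks

**Remark 7.1** Theorem 1.1 has no analogue for the Fenchel duality of a pair of functions, even in the plane. Let $f(s,s)=s$ and $g(s,-s)=0$ for integers $|s|\le k$, with $f=+\infty$ and $g=-\infty$ elsewhere. Then $f,-g\in\mathcal F_{\rm E}$ and $\min(f-g)=0$. The dual objective is $-k(|p_1-p_2|+|p_1+p_2-1|)$, whose maximum over $\mathbf Z^2$ is $-k$. □

**Remark 7.2** The order of $\gamma(n)$ is determined here only up to a factor $\log n$, which enters through the term $\log R$ in the potential. Whether $\gamma(n)=O(n^2)$ remains open. So does the precise growth of $\log_2\log_2\kappa(n)$, which lies between $n-4$ and $2n+O(\log n)$. □
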